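# Uniform Root-$n$ Inference for the Heterogeneous and Functional Cox Model without Separation or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heterogeneous and functional Cox model gives each latent subgroup its own baseline hazard, scalar effects and functional effect. For interval-censored data, Lou, Du, Wu and Sun (2026) proved asymptotic normality at a fixed parameter value when the number of subgroups is known and the unknown functions are smooth. We assume only an upper bound $K$ on that number and, in each subgroup, a nonzero effect of some continuous covariate. We estimate the common effects, and all moments of the subgroup-specific effects of continuous covariates, at the rate $n^{-1/2}$ uniformly over the model, with finite-sample confidence intervals. Subgroups may merge or vanish, baseline cumulative hazards may jump, and functional coefficients need only lie in an $L_2$ ball. The distribution of the subgroup effects is shown to have minimax rate $n^{-1/(4K-2)}$, as if the unknown functions were given. We also obtain uniform asymptotic normality for the common and average effects, consistent selection of the number of distinct effects, and asymptotic normality after selection.

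**Keywords:** Functional covariates; Interval censoring; Minimax rate; Overfitted mixture; Uniform inference.

## 1 Introduction

A single Cox model may describe a population poorly when the population consists of unobserved subgroups. Lou et al. (2026), motivated by a study of Alzheimer's disease, therefore introduced a finite mixture of Cox models with a functional covariate. Their failure times are interval-censored, so that one learns only between which two examinations the failure occurred.

Their main result is the asymptotic normality of a sieve maximum likelihood estimator of the scalar coefficients. It concerns one fixed parameter value and takes the number $K_0$ of subgroups as known. Its rate restrictions also force the regularity indices of the functional coefficients and of the baselines to exceed $1/2$ and $1$, respectively. For unknown $K_0$, they show that BIC does not underestimate $K_0$ asymptotically and that the coefficients remain consistent, but they give no rate or limit law. This leaves open whether root-$n$ inference is possible when some subgroups are too small or too similar to be resolved by the data.

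For homogeneous populations, Huang (1996) developed efficient estimation under interval censoring, and Qu et al. (2016) found optimal rates for the functional Cox model. Latent class Cox models for right-censored data were studied by Fei et al. (2024) and Pei et al. (2024). If the latent heterogeneity is unrestricted, the information for a finite-dimensional parameter can vanish and the root-$n$ rate can be lost (Hahn, 1994; Ishwaran, 1999; see Ridder and Woutersen, 2003, for conditions that restore it).

Uniform theory is available for mixtures whose components have finitely many parameters. Heinrich and Kahn (2018) found the minimax rate $n^{-1/(4K-2)}$ and its local versions. Wu and Yang (2020), Doss et al. (2023) and Wei et al. (2023) attained such rates by moment and minimum distance methods, and Le et al. (2026) refined them. Overfitted regression mixtures were treated by Do et al. (2022) and Khalili et al. (2026). These results do not cover components that each carry two unknown functions. The added difficulty is that a subgroup can be heavy enough to cause a bias much larger than $n^{-1/2}$, and yet too light for its functions to be estimated.

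We avoid having to estimate them. For every pair of parameter values, we construct an estimating function that is exactly unbiased under both and that stays Lipschitz when subgroups collide. A min–max over pairs then yields the root-$n$ rate on the whole parameter space. To our knowledge, this is the first such result for a mixture of semiparametric survival models. Several ingredients are borrowed. Combining pairwise estimators by a min–max follows Juditsky and Nemirovski (2020), and choosing weights by balancing follows Hirshberg and Wager (2021). Our one-step estimator uses higher-order orthogonality in the spirit of Mackey et al. (2018) and Bonhomme et al. (2026).

Section 2 describes the model and the estimators, Section 3 states their properties, and Section 4 discusses limitations. The conditions are listed in Appendix A and the proofs are given in Appendix B.

## 2 Interpolation-Based Estimation

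### 2.1 Model, Data and Parameters of Interest

Let $T$ be the failure time, $G\in\{1,\dots,K\}$ the latent subgroup, $W$ and $Z$ covariate vectors, and $X\in L_2[0,1]$ a functional covariate. The model of Lou et al. (2026) is $P(G=k\mid W,Z,X)=\omega_k$ and
$$
P(T>t\mid G=k,W,Z,X)=\exp\big[-\Lambda_k(t)\exp\{W^\top\beta+Z^\top\alpha_k+\langle X,\gamma_k\rangle\}\big].\tag{1}
$$
A subject is examined at times $U_1\le\dots\le U_J$ in $[u,\tau]$. Ties are allowed, so the number of visits may vary. We observe $n$ independent copies of $O=(\mathcal D,\Delta)$, where $\mathcal D=(W,Z,X,U)$ is the *design* and $\Delta_j=1(T>U_j)$. Current status data correspond to $J=1$.

Divide the coordinates of $(W,Z)$ into continuous ones $Y\in\mathbb R^p$, $p\ge1$, and the remaining ones $D$, which may be discrete or absent. Write $W^\top\beta+Z^\top\alpha_k=Y^\top c_k+D^\top d_k$ and $V=(D,X,U)$. We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L_2$ norms.

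For a known $M\ge2$, let $\Theta_K$ consist of all $\theta=(\omega,\beta,\alpha,\gamma,\Lambda)$ such that

- $\omega$ belongs to the closed simplex;
- all scalar coefficients lie in $[-M,M]$, and $|c_k|\ge1/M$;
- $\|\gamma_k\|\le M$, and $\Lambda_k:[u,\tau]\to[1/M,M]$ is nondecreasing.

Zero weights and repeated subgroups are permitted, so $K$ is only an upper bound. Fix a small $\eta>0$. We call $\theta$ *interior* if its scalar coefficients lie in $[-M+\eta,M-\eta]$ and $|c_k|\ge1/M+\eta$ for all $k$.

For $\xi=(c,a)$, put $\Psi(y;\xi)=\exp\{-\exp(c^\top y+a)\}$. The vector $S_\theta=E_\theta(\Delta\mid\mathcal D)$ has coordinates
$$
S_{\theta,j}=\sum_{k=1}^K\omega_k\Psi(Y;\xi_{kj}),\qquad \xi_{kj}=(c_k,a_{kj}),\qquad a_{kj}=\log\Lambda_k(U_j)+D^\top d_k+\langle X,\gamma_k\rangle .\tag{2}
$$
With bounded covariates, all $\xi_{kj}$ lie in a fixed compact set $\Xi\subset(\mathbb R^p\setminus\{0\})\times\mathbb R$.

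A *subgroup average* is a functional of one of the two forms
$$
\psi(\theta)=\sum_k\omega_k\varphi(c_k),\qquad \psi(\theta)=\sum_k\omega_k\varphi(c_k)d_{kl},\qquad\varphi\in C^\infty(\mathbb R^p).\tag{3}
$$
Examples are the coordinates of $\beta$ and of $\bar\alpha=\sum_k\omega_k\alpha_k$, and the moments of the effect distribution $\Pi_\theta=\sum_k\omega_k\delta_{c_k}$. We set $\Phi(c,a)=\varphi(c)$ for the first form and $\Phi(c,a)=a\varphi(c)$ for the second.

### 2.2 Min–Max Estimation

Let $B$ be a ball on which $Y$ has a conditional density bounded below. For any $N$, Lemma 2 constructs a bounded kernel $H_\Phi(y;\xi_1,\dots,\xi_N)$ that vanishes for $y\notin B$, is Lipschitz in the nodes $\xi_j\in\Xi$, and satisfies
$$
\Big|\Phi(\xi)-\int_BH_\Phi(y;\xi_1,\dots,\xi_N)\Psi(y;\xi)\,dy\Big|\le C\prod_{j=1}^N|\xi-\xi_j|,\qquad\xi\in\Xi.\tag{4}
$$
For $\theta,\theta'\in\Theta_K$, let $H_{\theta\theta'}=H_\Phi(Y;\xi_{11},\dots,\xi_{K1},\xi'_{11},\dots,\xi'_{K1})$.

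The integral in (4) is taken with respect to Lebesgue measure, whereas the law of the design is unknown. We correct for this by weights $\rho\in\mathbb R^n$. Write $\mathbb P_n$ for the sample average and $\|\rho\|_n^2=\mathbb P_n\rho^2$, and define the imbalance
$$
I(\rho)=\sup_{\theta,\theta'}\max\Big\{\big|\mathbb P_n(\rho H_{\theta\theta'}S_{\theta,1})-\psi(\theta)\big|,\ \big|\mathbb P_n(\rho H_{\theta\theta'}S_{\theta',1})-\psi(\theta')\big|\Big\}.
$$
Let $\hat\rho$ minimize the convex function $I(\rho)+n^{-1/2}\|\rho\|_n$, which involves only the designs. The proposed estimator is
$$
\hat\psi=\inf_{\theta\in\Theta_K}\ \sup_{\theta'\in\Theta_K}\ \mathbb P_n(\hat\rho H_{\theta\theta'}\Delta_1).\tag{5}
$$
With independent random signs $\sigma_i$, its margin of error at level $1-\epsilon$ is
$$
L_n(\epsilon)=I(\hat\rho)+2E_\sigma\sup_{\theta,\theta'}\big|\mathbb P_n(\sigma\hat\rho H_{\theta\theta'})\big|+\|H_\Phi\|_\infty\|\hat\rho\|_n\sqrt{\frac{\log(1/\epsilon)}{2n}} .
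$$

Let $m(\Pi)$ be the vector of mixed moments of $\Pi$ of degree at most $2K-1$, and estimate $m(\Pi_\theta)$ coordinatewise by (5) to get $\hat m$. Let $\mathcal P_k$ be the set of probability measures on $[-M,M]^p$ with at most $k$ atoms. Define
$$
\hat\Pi_k\in\arg\min_{\Pi\in\mathcal P_k}|m(\Pi)-\hat m|,\qquad
\hat K=\min\big\{k\le K:|m(\hat\Pi_k)-\hat m|\le n^{-1/2}\log^2n\big\},
$$
with $\hat K=K$ if the set is empty. All of these estimators use only the first examination.

### 2.3 One-Step Estimation

Normal limits are obtained from a second estimator, which uses every examination. Let $\Theta_{K,n}$ be the part of $\Theta_K$ in which each weight is either zero or at least $1/\log n$, and put $r_n=n^{-1/4}(\log n)^{-2}$. Let $\mathbb P^{(1)}$ average over the first $n_1=\lceil n/\log n\rceil$ subjects and $\mathbb P^{(2)}$ over the others.

Let $\check\theta$ minimize $\mathbb P^{(1)}|\Delta-S_\theta|^2$ over $\Theta_{K,n}$, and let $\mathcal C_n$ be the set of $\theta\in\Theta_{K,n}$ at which this criterion is within $r_n^2$ of its minimum. Write $\Sigma_\theta=\operatorname{cov}_\theta(\Delta\mid\mathcal D)$, which has entries $S_{\theta,j\vee l}-S_{\theta,j}S_{\theta,l}$.

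For a scalar functional $\psi$, choose vectors $\hat g_i\in\mathbb R^J$, $i>n_1$, to minimize $\mathbb P^{(2)}(g^\top\Sigma_{\check\theta}g)$ subject to
$$
\max_i|g_i|\le\log n,\qquad
\sup_{\theta\in\mathcal C_n}\big|\mathbb P^{(2)}g^\top(S_\theta-S_{\check\theta})-\psi(\theta)+\psi(\check\theta)\big|\le\frac1{\sqrt n\log n}.\tag{6}
$$
If (6) is infeasible, take $\hat g=0$. The one-step estimator is
$$
\tilde\psi=\psi(\check\theta)+\mathbb P^{(2)}\hat g^\top(\Delta-S_{\check\theta}).
$$
For vector $\psi$, we treat each coordinate in this way, collect the weights as the columns of $\hat g_i$, and put $\hat\Omega=\mathbb P^{(2)}(\hat g^\top\Sigma_{\check\theta}\hat g)$. If $\psi$ depends on the labels, each $\theta\in\mathcal C_n$ is first labelled so as to minimize $\sum_k|c_k-\check c_k|$.

Every criterion above depends on $\theta$ through finitely many numbers that range over a compact set. The extrema are therefore attained, and we choose minimizers measurably.

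## 3 Asymptotic Properties

Conditions C1–C4 in Appendix A require independent censoring and bounded, nondegenerate covariates. Condition C5 is a mild regularity requirement on the paths of $X$. None of the five assumes identifiability, a nonsingular information matrix, or smoothness of $\gamma_k$ or $\Lambda_k$. Throughout, $C$ denotes constants that do not depend on $n$.

Our main result holds on the entire parameter space.

**Theorem 1.** *Assume C1–C4, and let $\psi$ be a subgroup average. For all $n\ge1$ and $t\ge1$,*
$$
\sup_{\theta\in\Theta_K}P_\theta\big\{|\hat\psi-\psi(\theta)|>Ct/\sqrt n\big\}\le2e^{-t}.
$$
*For every $n$, $\theta\in\Theta_K$ and $\epsilon\in(0,1)$, the interval $\hat\psi\pm L_n(\epsilon)$ covers $\psi(\theta)$ with probability at least $1-\epsilon$, and $E L_n(\epsilon)\le C\{\log(2/\epsilon)/n\}^{1/2}$.*

In particular, $\beta$ and $\bar\alpha$ can be estimated at the parametric rate whether or not the subgroups can be told apart. The next theorem determines how well the subgroup effects themselves can be recovered. Let $\mathcal W_1$ denote the Wasserstein distance of order one.

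**Theorem 2.** *Assume C1–C4, and let $\Pi_*\in\mathcal P_K$ have exactly $K_*$ atoms.*

*(i) We have $\sup_{\theta\in\Theta_K}E_\theta\mathcal W_1(\hat\Pi_K,\Pi_\theta)\le Cn^{-1/(4K-2)}$. Moreover, for some $\epsilon_*>0$ and $C$ depending on $\Pi_*$,*
$$
\sup_{\theta:\,\mathcal W_1(\Pi_\theta,\Pi_*)\le\epsilon_*}E_\theta\mathcal W_1(\hat\Pi_K,\Pi_\theta)\le Cn^{-1/\{4(K-K_*)+2\}}.
$$

*(ii) Suppose that $Y$ contains a coordinate of $Z$ and that $\Pi_*=\Pi_{\theta_*}$ for an interior $\theta_*$. Then no estimator improves either bound in (i) by more than a constant factor as $n\to\infty$.*

*(iii) Let $K_0$ be the number of atoms of $\Pi_\theta$. Then $P_\theta(\hat K>K_0)\le C\exp(-C^{-1}\log^2n)$ uniformly on $\Theta_K$. For fixed $\theta$ and large $n$, the same bound holds for $P_\theta(\hat K\ne K_0)$, and $\mathcal W_1(\hat\Pi_{\hat K},\Pi_\theta)=O_p(n^{-1/2})$.*

The lower bound is proved in a submodel with known $\gamma_k$ and $\Lambda_k$. Thus the $2K$ unknown functions cost nothing in the rate, not even a logarithmic factor. Part (iii) also excludes overestimation, which Theorem 3 of Lou et al. (2026) leaves possible for BIC.

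We turn to asymptotic normality. The true parameter may now change with $n$, so the result is uniform.

**Theorem 3.** *Assume C1–C5, and let $\psi=(\beta,\bar\alpha)$. Along every sequence of interior parameters $\theta_n\in\Theta_{K,n}$, the eigenvalues of $\hat\Omega$ lie in $[1/C,C]$ with probability tending to one, and*
$$
\sqrt n\,\hat\Omega^{-1/2}\{\tilde\psi-\psi(\theta_n)\}\ \to\ N(0,\mathbf I)\quad\text{in distribution.}
$$

This covers every fixed interior parameter, whether $K$ is correct or too large. It also covers subgroups that approach each other at any speed. No selection of the number of subgroups is involved. When the subgroups are distinct, we obtain the full coefficient vector as well.

**Theorem 4.** *Assume C1–C5. Let $\theta_0$ be a fixed interior parameter with $K_0\le K$ subgroups of positive weight and distinct $c_1,\dots,c_{K_0}$. Apply Section 2.3, with $\hat K$ in place of $K$, to $\wp=(\beta,\alpha_1,\dots,\alpha_{\hat K})$. Then, up to labelling, the conclusions of Theorem 3 hold for $\tilde\wp$. If C6 also holds, then $\sqrt n(\tilde\wp-\wp_0)\to N(0,\Omega_*)$ in distribution and $\hat\Omega\to\Omega_*$ in probability, where $\Omega_*$ is the semiparametric efficiency bound for known $K_0$.*

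Theorem 4 gives the conclusion of Theorem 2 of Lou et al. (2026), for our estimator, with neither known $K_0$ nor smooth nuisance functions. The last result explains the restriction $|c_k|\ge1/M$ and the restriction on the weights in Theorem 3.

**Proposition 1.** *Let $K\ge2$, and let a bounded continuous scalar $W=Y$ be the only covariate.*

*(i) If the requirement $|c_k|\ge1/M$ is removed, the minimax mean absolute error for $\beta$ is at least $n^{-1/4}/C$.*

*(ii) Let $J=1$ and $U_1$ be constant. At an interior one-subgroup parameter, no estimator of $\beta$ is both asymptotically linear and regular in the full model $\Theta_K$.*

By (ii), the root-$n$ rate in Theorem 1 holds at points where there is no influence function.

## 4 Discussion and Concluding Remarks

Once the number of subgroups is bounded, root-$n$ inference on common and average effects does not require recovering the subgroups. For the individual effects, the worst-case rates are those of a parametric mixture.

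Our results concern new estimators and assert nothing about the sieve maximum likelihood estimator or BIC. The regularity conditions of Lou et al. (2026) are in a supplement that was not available to us, and we do not claim that they imply ours. In particular, we need a continuous covariate, and we need the examination times to be recorded (only the first one for Theorems 1 and 2).

Some condition like the distinctness of the $c_k$ in Theorem 4 is needed for discrete covariates. If $Z$ is binary, $\omega_1=\omega_2$, $\gamma_1=\gamma_2$ and $\Lambda_2=e\Lambda_1$, then $(\alpha_1,\alpha_2)$ and $(\alpha_2+1,\alpha_1-1)$ give the same distribution.

The estimators require nonconvex global optimization, and their constants may grow quickly with $K$. We have not studied them numerically. Practical algorithms, and optimal estimation of the $\gamma_k$ without separation, remain open.

## Appendix A: Regularity Conditions

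The constants $M_1$ and $\kappa$ below need not be known.

**C1.** Model (1) holds with a parameter in $\Theta_K$. The pair $(G,T)$ is independent of $U$ given $(W,Z,X)$, and the law of $\mathcal D$ does not depend on $\theta$ or $n$.

**C2.** $|Y|$, $|D|$ and $\|X\|$ are at most $M$.

**C3.** For a known open ball $B\subset\mathbb R^p$, the conditional density of $Y$ given $V$ satisfies $f(y\mid V)\ge1/M_1$ on $B$.

**C4.** If $D$ is present, the eigenvalues of $\Gamma_D=E\operatorname{cov}(D\mid U_1,X)$ are at least $1/M_1$.

**C5.** There is $\kappa>0$ such that, for every $l\ge1$, $X$ is almost surely within $M_1l^{-\kappa}$ of a fixed $l$-dimensional subspace of $L_2[0,1]$.

**C6.** Under $\theta_0$, each nonempty interval into which $U$ divides the time axis has conditional probability at least $1/M_1$ given $\mathcal D$. The efficient influence function of $\wp$ in the model $\Theta_{K_0}$ is bounded.

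By approximation with step functions, C5 holds if the paths of $X$ are bounded in a Hölder norm of any positive order. Condition C6 is used only for efficiency. The tangent set in C6 consists of the scores of the line segments from $\theta_0$ towards points of $\Theta_{K_0}$, in the coordinates $(\omega,\beta,\alpha,\gamma,\log\Lambda)$.

## Appendix B: Proofs

Quantities evaluated at the true parameter carry a subscript or superscript $0$, and $\varrho(\theta)=\|S_\theta-S_0\|$.

### B.1 Interpolation

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be distinct points of $(\mathbb R^p\setminus\{0\})\times\mathbb R$, and let $P_1,\dots,P_N$ be real polynomials in $p+1$ variables. If $\sum_jP_j(\partial_\xi)\Psi(y;\xi_j)=0$ for all $y\in B$, then every $P_j$ is zero.*

*Proof.* By analyticity, the identity holds on $\mathbb R^p$. Discard the zero polynomials and suppose that some remain. For a homogeneous $P$ of degree $i$,
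$$
P(\partial_\xi)\Psi(y;\xi)=P(y,1)\,T_i(-e^{c^\top y+a})\,\Psi(y;\xi),
$$
where $T_i$ is a monic polynomial of degree $i$.

Choose $y_0$ such that the highest homogeneous part of each $P_j$ is nonzero at $(y_0,1)$. Choose $v$ such that the numbers $b_j=c_j^\top v$ are nonzero and are different for different $c_j$. On the line $y_0+tv$, the identity becomes
$$
\sum_jf_j(t)e^{q_j(t)}=0,\qquad q_j(t)=-A_je^{b_jt},\qquad A_j=e^{c_j^\top y_0+a_j}.
$$
The pairs $(A_j,b_j)$ are distinct. Each $f_j$ belongs to the ring spanned by the functions $t^le^{\lambda t}$ with $l\in\{0,1,\dots\}$ and $\lambda\in\mathbb R$. It is nonzero, because the coefficient of $\exp(tb_j\deg P_j)$ is a polynomial that does not vanish at $t=0$.

We finish with the classical argument for independence of exponentials. The field of fractions $\mathbb F$ of this ring is closed under differentiation, and each nonzero $f\in\mathbb F$ satisfies $\log|f(t)|=O(|t|)$ as $t\to\pm\infty$. Take a shortest relation $\sum_jf_je^{q_j}=0$ with nonzero coefficients in $\mathbb F$. It has at least two terms, say those with $j=1,2$.

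Dividing by $f_1e^{q_1}$ and differentiating gives a shorter relation, whose coefficients must all vanish. Hence $(f_2/f_1)e^{q_2-q_1}$ is a nonzero constant, and $q_2-q_1=O(|t|)$ in both directions. But $b_1,b_2\ne0$ and $(A_1,b_1)\ne(A_2,b_2)$, so $|q_2-q_1|$ grows exponentially in at least one direction. This is a contradiction. ∎

Let $\|\Phi\|_*$ be the maximum absolute value of the partial derivatives of $\Phi$ of order at most $(p+1)N$ on a fixed, sufficiently large ball.

**Lemma 2.** *For each $N$ and each smooth $\Phi$, there is a function $H_\Phi$ on $B\times\Xi^N$ that satisfies (4). Its supremum, its Lipschitz constant in the nodes (uniformly in $y$), and the constant in (4) are all at most $C\|\Phi\|_*$, where $C$ depends only on $N$, $B$ and $\Xi$.*

*Proof.* We first work near a given $N$-tuple of nodes. Rotate the $c$-coordinates so that every node has a nonzero first coordinate. This remains true on a small closed ball of $N$-tuples.

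Let $x_{lj}$ be coordinate $l$ of node $j$. For $\nu\in\{1,\dots,N\}^{p+1}$, let $\nabla_\nu$ be the functional that takes the divided difference at $x_{l1},\dots,x_{l\nu_l}$ in variable $l$, for every $l$. By the Hermite–Genocchi formula, $\nabla_\nu F$ is an integral of a partial derivative of $F$ over a product of simplices. It is therefore smooth in the nodes, also where they coincide.

The $\nabla_\nu$ are linearly independent, being dual to the tensor products of the Newton polynomials. Each is a finite combination of values and derivatives at points of the grid $\prod_l\{x_{l1},\dots,x_{lN}\}$, and every grid point has $c\ne0$. By Lemma 1, the functions $y\mapsto\nabla_\nu\Psi(y;\cdot)$ are linearly independent in $L_2(B)$. Their Gram matrix $\Gamma$ is thus invertible on the whole closed ball of tuples, with a smooth inverse. Define
$$
H_\Phi(y)=\sum_{\nu,\nu'}(\nabla_\nu\Phi)\,(\Gamma^{-1})_{\nu\nu'}\,\nabla_{\nu'}\Psi(y;\cdot).
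$$
Compactness gives the bounds on the supremum and the Lipschitz constant.

The residual $R(\xi)=\Phi(\xi)-\int_BH_\Phi(y)\Psi(y;\xi)\,dy$ satisfies $\nabla_\nu R=0$ for all $\nu$, and $\|R\|_*\le C\|\Phi\|_*$. Let $\mathcal I_l$ denote Hermite interpolation in variable $l$ at $x_{l1},\dots,x_{lN}$. Then $\mathcal I_1\cdots\mathcal I_{p+1}R=0$, so
$$
R=\sum_{l=1}^{p+1}\mathcal I_1\cdots\mathcal I_{l-1}(1-\mathcal I_l)R .
$$
By Newton's remainder formula, term $l$ is bounded at $\xi$ by $C\|R\|_*\prod_j|\xi^{(l)}-x_{lj}|$, where $\xi^{(l)}$ is coordinate $l$ of $\xi$. This gives (4).

Finally, cover $\Xi^N$ by the interiors of finitely many such balls, and average the local kernels with a smooth partition of unity. All three bounds are preserved. ∎

We record three facts for later use.

*Unbiasedness.* Let $h=1$ for the first form in (3). For the second, let $h$ be coordinate $l$ of $\Gamma_D^{-1}\{D-E(D\mid U_1,X)\}$, so that $E(ha_{k1})=d_{kl}$. Put $\rho^\circ=h1(Y\in B)/f(Y\mid V)$. Both $h$ and $\rho^\circ$ are bounded, and for bounded $F$,
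$$
\psi(\theta)=E\Big\{h\sum_k\omega_k\Phi(\xi_{k1})\Big\},\qquad
E\{\rho^\circ F(Y,V)\}=E\Big\{h\int_BF(y,V)\,dy\Big\}.\tag{7}
$$
The left side of (4) vanishes at the nodes. Hence
$$
E(\rho^\circ H_{\theta\theta'}S_{\theta,1})=\psi(\theta),\qquad E(\rho^\circ H_{\theta\theta'}S_{\theta',1})=\psi(\theta').\tag{8}
$$

*Stability.* Let $\zeta_j(V)^2=\int_B(S_{\theta,j}-S_{0,j})^2\,dy$. Apply Lemma 2, for fixed $V$, with the $2K$ nodes $\xi_{kj}$ and $\xi^0_{kj}$. For every smooth $\Phi$, which may depend on $V$,
$$
\Big|\sum_k\omega_k\Phi(\xi_{kj})-\sum_k\omega_k^0\Phi(\xi^0_{kj})\Big|\le C\|\Phi\|_*\zeta_j(V),\qquad E\zeta_j^2\le M_1\varrho(\theta)^2.\tag{9}
$$

*Interval probabilities.* Within a subgroup, the probability of an interval is $\pi(z)=\exp(-Ae^z)-\exp(-A'e^z)$, where $z$ is the linear predictor. Here either $0\le A\le A'\le M$, or $A\le M$ and $A'=\infty$. In the first case $\pi(z)=\int_A^{A'}e^z\exp(-ve^z)\,dv$, and in the second $\pi$ is bounded below. So for $z,z'$ in a bounded set,
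$$
|\pi^{(i)}(z')|\le C_i\,\pi(z),\qquad i\ge0.\tag{10}
$$

### B.2 Empirical process bounds

**Lemma 3.** *(a) Fix designs satisfying C2. Let $F_i(\theta,\theta')$ be functions of the vector $z_i=(\omega,\omega',(\xi_{k1},\xi'_{k1})_k)$ of subject $i$ that are uniformly bounded and uniformly Lipschitz. Then, for every $\rho\in\mathbb R^n$,*
$$
E_\sigma\sup_{\theta,\theta'}|\mathbb P_n(\sigma\rho F)|\le C\|\rho\|_n/\sqrt n .
$$

*(b) Under C2 and C5, there is $s\in(0,1/2]$ with the following property. Let $f_\theta$ be a bounded function of $O$ and $(\omega,(\xi_{kj})_{k,j})$ that is Lipschitz in the latter, uniformly in $O$. Whenever $\sqrt n\,r^{2-s}\ge1$,*
$$
E\sup_{\theta:\|f_\theta\|\le r}|(\mathbb P_n-P)f_\theta|\le Cn^{-1/2}r^s .
$$

*The constants depend on $F_i$ and $f_\theta$ only through their bounds and Lipschitz constants.*

*Proof.* (a) Maurer (2016) proved that if $|u_i(t)-u_i(t')|\le|v_i(t)-v_i(t')|$ for scalar functions $u_i$ and vector functions $v_i$ on a countable set, then
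$$
E\sup_t\sum_i\sigma_iu_i(t)\le\sqrt2\,E\sup_t\sum_{i,l}\sigma_{il}v_{il}(t).
$$
Subtract from $F_i$ its value at one fixed pair, at a cost of $C\|\rho\|_n/\sqrt n$. Apply the inequality to both signs of the difference, on a countable dense set, with $v_i=C\rho_iz_i$.

Each coordinate of $z_i$ is a sum of a bounded constant, a bounded linear functional of $(D_i,X_i)$, and a bounded monotone function of $U_{i1}$. The first two parts contribute at most $C(\sum_i\rho_i^2)^{1/2}$ by the Cauchy–Schwarz inequality. So does the third, after ordering the $U_{i1}$, summing by parts and applying Doob's inequality.

(b) Let $Q$ be a finitely supported law on the set where C2 and C5 hold. The eigenvalues of the second-moment operator of $X$ under $Q$ satisfy $\sum_{i>l}\lambda_i\le M_1^2l^{-2\kappa}$, so $\lambda_{2l}\le M_1^2l^{-1-2\kappa}$. Projecting $\gamma$ on the first $O(\epsilon^{-2/(1+2\kappa)})$ eigenfunctions thus changes $\langle X,\gamma\rangle$ by at most $\epsilon$ in $L_2(Q)$. These linear functionals therefore have $\epsilon$-entropy $O\{\epsilon^{-2/(1+2\kappa)}\log(2/\epsilon)\}$.

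Uniformly bounded monotone functions have entropy $O(1/\epsilon)$, uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence the uniform entropy of $\{f_\theta\}$ is $O(\epsilon^{-2(1-s)})$ for some $s\in(0,1/2]$, and its uniform entropy integral satisfies $\mathcal J(r)\le Cr^s$.

For functions bounded by one with $Pf^2<r^2<1$, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$
E\sup_f\sqrt n\,|(\mathbb P_n-P)f|\le C\mathcal J(r)\{1+\mathcal J(r)/(r^2\sqrt n)\}.
$$
Rescaling the class proves (b). ∎

### B.3 Proof of Theorem 1

Let $\mathcal E_n=\sup_{\theta,\theta'}|\mathbb P_n\{\hat\rho H_{\theta\theta'}(\Delta_1-S_{0,1})\}|$. If either $\theta$ or $\theta'$ equals $\theta_0$, then
$$
|\mathbb P_n(\hat\rho H_{\theta\theta'}\Delta_1)-\psi(\theta_0)|\le I(\hat\rho)+\mathcal E_n .
$$
Taking $\theta=\theta_0$ in (5) bounds $\hat\psi$ from above, and taking $\theta'=\theta_0$ bounds it from below. Thus $|\hat\psi-\psi(\theta_0)|\le I(\hat\rho)+\mathcal E_n$.

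Condition on the designs, which fixes $\hat\rho$. By symmetrization and contraction, the conditional mean of $\mathcal E_n$ is at most the second term of $L_n(\epsilon)$. Changing $\Delta_{i1}$ changes $\mathcal E_n$ by at most $\|H_\Phi\|_\infty|\hat\rho_i|/n$. The bounded differences inequality now gives the coverage statement.

Put $Q_n=I(\hat\rho)+n^{-1/2}\|\hat\rho\|_n$. Lemma 3(a) yields $L_n(\epsilon)\le CQ_n\sqrt{\log(2/\epsilon)}$. By the definition of $\hat\rho$, we have $Q_n\le I(\rho^\circ)+Cn^{-1/2}$.

By (8), $I(\rho^\circ)$ is the supremum of a centred empirical process over a uniformly bounded class. Symmetrization and Lemma 3(a) give $EI(\rho^\circ)\le Cn^{-1/2}$, which proves the bound on $EL_n(\epsilon)$. Bounded differences applied to $I(\rho^\circ)$ give $P\{Q_n>C\sqrt{t/n}\}\le e^{-t}$ for $t\ge1$. Combining this with the coverage statement at $\epsilon=e^{-t}$ proves the tail bound. ∎

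### B.4 Proof of Theorem 2

The next lemma is a version of the moment comparison of Wu and Yang (2020), combined with a projection as in Doss et al. (2023). We include its proof for completeness.

**Lemma 4.** *Let $\Pi,\Pi'\in\mathcal P_K$ and $\mu=|m(\Pi)-m(\Pi')|$. Then $\mathcal W_1(\Pi,\Pi')\le C\mu^{1/(2K-1)}$. If $\mathcal W_1(\Pi,\Pi_*)\le\epsilon_*$ for a sufficiently small $\epsilon_*$, the exponent may be replaced by $1/\{2(K-K_*)+1\}$, with $C$ depending on $\Pi_*$.*

*Proof.* A union bound for a random direction gives a unit vector $v$ such that $|v^\top(x-x')|\ge|x-x'|/C$ for all atoms $x,x'$ of $\Pi$, $\Pi'$ and $\Pi_*$. Here $C$ depends only on $p$ and $K$. Projecting on $v$ reduces the problem to $p=1$.

Order the at most $2K$ atoms of $\Pi$ and $\Pi'$. Suppose that every interval of some fixed length $\ell$ contains at most $N$ of them. Consider a gap of length $b$ between consecutive atoms, and interpolate, at all the atoms, the indicator of lying to its left.

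A divided difference of positive order over consecutive atoms is zero unless these atoms straddle the gap. If they do, the denominator in its recursion is at least $b$. It is also at least $\ell$ when the order is $N$ or more. All Newton coefficients are therefore at most $Cb^{1-N}$ in absolute value.

The interpolant has degree at most $2K-1$, so the two distribution functions differ on the gap by at most $\min(1,C\mu b^{1-N})$. The gap thus contributes at most $C\mu^{1/(N-1)}$ to $\mathcal W_1$. Taking $N=2K$ proves the first claim.

For the second claim we may assume that $\mu$ is small. Then $\mathcal W_1(\Pi',\Pi_*)\le2\epsilon_*$ by the first claim. Choose $\ell$ so that the projected atoms of $\Pi_*$ are more than $3\ell$ apart. For small $\epsilon_*$, both $\Pi$ and $\Pi'$ have an atom within $\ell$ of each atom of $\Pi_*$. An interval of length $\ell$ then misses at least $K_*-1$ atoms of each, and we may take $N=2(K-K_*+1)$. ∎

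*Part (i).* We have $|m(\hat\Pi_K)-m(\Pi_\theta)|\le2|\hat m-m(\Pi_\theta)|$. By Theorem 1, the right side has mean at most $Cn^{-1/2}$. Apply Lemma 4 and Jensen's inequality.

*Part (ii).* We use moment matching, as in Heinrich and Kahn (2018). Let $r=K-K_*+1$. Let $\nu$ and $\nu'$ be the Binomial$(2r-1,1/2)$ law conditioned to be even and odd, respectively. Each has $r$ atoms, and their moments agree through order $2r-2$.

Start from $K_*$ subgroups with effect distribution $\Pi_*$, with $d_k=0$, $\gamma_k=0$ and a common baseline. Split the first subgroup into $r$ subgroups by adding $\epsilon x$ to the coefficient of one continuous coordinate of $Z$, where $x$ has law $\nu$ or $\nu'$. For small $\epsilon$, both parameters lie in the required neighbourhood, and their effect distributions are at least $\epsilon/C$ apart in $\mathcal W_1$.

By Taylor's theorem and (10), their interval probabilities have ratio $1+O(\epsilon^{2r-1})$. The $\chi^2$ divergence for one subject is therefore $O(\epsilon^{4r-2})$. Le Cam's two-point bound, with $\epsilon$ a small multiple of $n^{-1/(4r-2)}$, proves the local claim. The case $K_*=1$ gives the global one.

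*Part (iii).* Apply Theorem 1 with $t=C^{-1}\log^2n$. Outside an event of the stated probability, $|\hat m-m(\Pi_\theta)|\le n^{-1/2}\log^2n$, and then $\hat K\le K_0$. If $K_0>1$, Lemma 4 shows that $m(\Pi_\theta)$ is at a positive distance from the compact set $m(\mathcal P_{K_0-1})$. Hence $\hat K=K_0$ outside the same event for large $n$. The last claim follows from Lemma 4 with $K=K_*=K_0$. ∎

### B.5 Proof of Theorem 3

**Lemma 5.** *Let $\psi$ be a subgroup average and $\theta_0\in\Theta_K$. There is a function $g^\circ$ of the design with $|g^\circ|\le C$ such that*
$$
\big|\psi(\theta)-\psi(\theta_0)-E\,g^{\circ\top}(S_\theta-S_0)\big|\le Cw^{-1}\varrho(\theta)^2
$$
*whenever the nonzero weights of $\theta\in\Theta_K$ are at least $w$. The constant $C$ does not depend on $\theta_0$ or $w$.*

*Proof.* Let the first coordinate of $g^\circ$ be $\rho^\circ H_\Phi$, with each $\xi^0_{k1}$ used four times as a node. Let the other coordinates be zero. Put $F(\xi)=\prod_k|\xi-\xi^0_{k1}|^2$.

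The residual in (4) is bounded by $CF^2$ and vanishes at each $\xi^0_{k1}$. By (7), the quantity to be bounded is at most $CE\sum_k\omega_kF(\xi_{k1})^2$.

Since $F$ is a polynomial with bounded coefficients, (9) gives $\sum_k\omega_kF(\xi_{k1})\le C\zeta_1(V)$. Since $F\ge0$,
$$
\sum_k\omega_kF(\xi_{k1})^2\le w^{-1}\Big\{\sum_k\omega_kF(\xi_{k1})\Big\}^2\le Cw^{-1}\zeta_1(V)^2 .
$$
Taking expectations completes the proof. ∎

**Lemma 6.** *Assume C1–C5, and let the true parameter $\theta_0\in\Theta_{K,n}$ possibly depend on $n$. Suppose that a vector functional $\psi$ satisfies the following for large $n$.*

*(A) There is a matrix function $g^\circ$ of the design with $|g^\circ|\le C$ such that, for all $\theta\in\Theta_{K,n}$ with $\varrho(\theta)\le2r_n$,*
$$
|\psi(\theta)-\psi(\theta_0)-Eg^{\circ\top}(S_\theta-S_0)|\le C\varrho(\theta)^2\log n .
$$

*(B) For each unit vector $v$, changing the scalar coefficients of $\theta_0$ by at most $Cn^{-1/2}$ produces a parameter $\theta_v\in\Theta_{K,n}$ with $\psi(\theta_v)=\psi(\theta_0)+n^{-1/2}v$.*

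*Then the conclusions of Theorem 3 hold for $\psi$, and each column of $g^\circ$ satisfies (6) with probability tending to one.*

*Proof.* **Step 1: the set $\mathcal C_n$.** Let $f_\theta=|\Delta-S_\theta|^2-|\Delta-S_0|^2$. Then $Pf_\theta=\varrho(\theta)^2$ and $\|f_\theta\|\le C\varrho(\theta)$. Applying Lemma 3(b) on the sets $\{\varrho\le2^ir_n\}$ gives
$$
E\sup_\theta\frac{|(\mathbb P^{(1)}-P)f_\theta|}{r_n^2+\varrho(\theta)^2}\le C\sum_{i\ge0}n_1^{-1/2}(2^ir_n)^{s-2}.
$$
The right side is $n^{-s/4}$ times a power of $\log n$, up to a constant. So with probability tending to one, for all $\theta$,
$$
\tfrac34\varrho(\theta)^2-\tfrac14r_n^2\le\mathbb P^{(1)}f_\theta\le\tfrac54\varrho(\theta)^2+\tfrac14r_n^2 .
$$
On this event the minimum of $\mathbb P^{(1)}f_\theta$ over $\Theta_{K,n}$ lies in $[-r_n^2/4,0]$. Therefore
$$
\{\theta\in\Theta_{K,n}:\varrho(\theta)\le r_n/2\}\subset\mathcal C_n\subset\{\theta:\varrho(\theta)\le2r_n\}.\tag{11}
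$$

**Step 2: feasibility.** Apply (A) to $\theta\in\mathcal C_n$ and to $\check\theta$, and apply Lemma 3(b) to $g^{\circ\top}(S_\theta-S_0)$ in the second sample. For each column of $g^\circ$, the supremum in (6) is
$$
O(r_n^2\log n)+O_p(n^{-1/2}r_n^s)=o_p\{1/(\sqrt n\log n)\}.
$$
Thus $g^\circ$ is feasible with probability tending to one. By minimality, the diagonal entries of $\hat\Omega$ are then at most $C$. Evaluating (6) at $\theta_0\in\mathcal C_n$ gives
$$
\tilde\psi-\psi(\theta_0)=\mathbb P^{(2)}\hat g^\top(\Delta-S_0)+o_p(n^{-1/2}).\tag{12}
$$

**Step 3: the variance.** Let $\Omega_n=\mathbb P^{(2)}(\hat g^\top\Sigma_0\hat g)$. As $\check\theta$ is independent of the second sample, (11) implies
$$
|\hat\Omega-\Omega_n|\le C\log^2n\;\mathbb P^{(2)}|S_{\check\theta}-S_0|=o_p(1).
$$
By (11), every $\theta_v$ belongs to $\mathcal C_n$ for large $n$. Subtracting (6) at $\theta_0$ from (6) at $\theta_v$ gives, uniformly in $v$,
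$$
\sqrt n\,\mathbb P^{(2)}(\hat gv)^\top(S_{\theta_v}-S_0)=1+O(1/\log n).
$$
By (10), the likelihood ratio of $\theta_v$ to $\theta_0$ for one subject is $1+O(n^{-1/2})$. For any vector $b$, the quantity $b^\top(S_{\theta_v}-S_0)$ is the conditional covariance of $b^\top\Delta$ with this ratio. It is thus at most $Cn^{-1/2}(b^\top\Sigma_0b)^{1/2}$ in absolute value. The Cauchy–Schwarz inequality yields $v^\top\Omega_nv\ge1/C$ for all unit $v$.

**Step 4: normality.** Condition on the first sample and all designs. The summands in (12) are then independent, centred and bounded by $C\log n$, and their average covariance is $\Omega_n$. Since $(n-n_1)/n\to1$, the Berry–Esseen bound and the Cramér–Wold device finish the proof. ∎

For $\psi=(\beta,\bar\alpha)$, Lemma 5 with $w=1/\log n$ gives (A). To obtain (B), shift $\beta$ and every $\alpha_k$ by the corresponding parts of $n^{-1/2}v$. This is allowed because $\theta_n$ is interior. Theorem 3 follows. ∎

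### B.6 Proof of Theorem 4

By Theorem 2(iii), the estimator equals the one computed with $K=K_0$ with probability tending to one. We may therefore take $K=K_0$. Constants may now depend on $\theta_0$.

Suppose that $\varrho(\theta)$ is small. By (9) and Lemma 4, $\Pi_\theta$ is close to $\Pi_{\theta_0}$. After a unique relabelling, each $(\omega_k,c_k)$ is then close to $(\omega_k^0,c_k^0)$. On the event (11), this labelling agrees with that of Section 2.3 up to one permutation, which is determined by the first sample.

Let $\chi_k$ be a smooth function of $c$ that equals one near $c_k^0$ and zero near the other atoms. Apply (9) to $\chi_k(c)$, to the coordinates of $\chi_k(c)(c-c_k^0)$, and to $\chi_k(c)(a-a^0_{kj})$. Together with $E(ha_{k1})=d_{kl}$, this gives
$$
|\omega_k-\omega_k^0|+|c_k-c_k^0|+|d_k-d_k^0|+\sum_j\|a_{kj}-a^0_{kj}\|\le C\varrho(\theta).\tag{13}
$$

The functional
$$
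\frac1{\omega_k^0}\sum_i\omega_i\chi_k(c_i)(\alpha_{il}-\alpha^0_{kl})
$$
is a linear combination of subgroup averages. Near $\theta_0$ it equals $(\omega_k/\omega_k^0)(\alpha_{kl}-\alpha_{kl}^0)$, which by (13) differs from $\alpha_{kl}-\alpha^0_{kl}$ by $O\{\varrho(\theta)^2\}$. Lemma 5 thus gives (A) for $\wp$. Shifting $\wp_0$ by $n^{-1/2}v$ gives (B), and Lemma 6 proves the first assertion.

Now assume C6, and let $\psi$ be one coordinate of $\wp$. A function of $O$ with conditional mean zero given $\mathcal D$ can be written as $b^\top(\Delta-S_0)$ with $b=b(\mathcal D)$. If the function is bounded, $b$ can be taken bounded. Write the efficient influence function as $g_*^\top(\Delta-S_0)$.

Let $\theta_t$ be the segment from $\theta_0$ to $\theta$, and let $\dot S$ be the derivative of $S_{\theta_t}$ at zero. By C6 the score is bounded. It has the form $b^\top(\Delta-S_0)$ with $\Sigma_0b=\dot S$. The defining property of $g_*$ is
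$$
E(g_*^\top\dot S)=\psi(\theta)-\psi(\theta_0).
$$
For small $\varrho(\theta)$, Taylor's theorem in (2) and the bound (13) give $E|S_\theta-S_0-\dot S|\le C\varrho(\theta)^2$. So $g_*$ satisfies (A), and it is feasible with probability tending to one. By minimality and Step 3 above,
$$
\mathbb P^{(2)}(\hat g^\top\Sigma_0\hat g)\le E(g_*^\top\Sigma_0g_*)+o_p(1).\tag{14}
$$

For a fixed segment, (11) shows that $\theta_{n^{-1/2}}\in\mathcal C_n$ with probability tending to one. Evaluate (6) there and at $\theta_0$, and subtract. After multiplication by $\sqrt n$, the Taylor error is $O(n^{-1/2}\log n)$. Hence
$$
\mathbb P^{(2)}(\hat g^\top\Sigma_0b)\to E(g_*^\top\Sigma_0b)\quad\text{in probability.}
$$
This extends to linear combinations of scores. The efficient influence function lies in their closure, so by (14), the Cauchy–Schwarz inequality and the law of large numbers, it also holds for $b=g_*$.

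Expanding the square now gives $\mathbb P^{(2)}\{(\hat g-g_*)^\top\Sigma_0(\hat g-g_*)\}=o_p(1)$. By the conditional Chebyshev inequality, $\hat g$ may be replaced by $g_*$ in (12). This holds for every coordinate, and both remaining claims follow. ∎

### B.7 Proof of Proposition 1

(i) Take baselines that are constant on $[u,\tau]$, so that all $\Delta_j$ coincide. Let $x=e^{-1}$ and $x_\pm=x\pm\epsilon$ for a small fixed $\epsilon>0$. Compare the survival probabilities
$$
x^{\exp(\beta W)}\quad\text{and}\quad\tfrac12\sum_\pm x_\pm^{\exp(b\beta W)},\qquad b=\frac{2x\log x}{\sum_\pm x_\pm\log x_\pm}.
$$
The first has one subgroup and common effect $\beta$. The second has two subgroups and common effect $b\beta$. Strict convexity of $x\log x$ gives $b\ne1$.

The two probabilities agree to first order at $\beta=0$, so the $\chi^2$ divergence is $O(\beta^4)$. Apply Le Cam's bound with $\beta$ a small multiple of $n^{-1/4}$.

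(ii) An influence function has the form $g_0(W)+g(W)(\Delta_1-S_{0,1})$ with $g$ square integrable. By Le Cam's third lemma, regularity along the path that changes $\beta$ requires $E(g\,\partial_\beta S_{0,1})=1$.

Now add a second subgroup of weight $tn^{-1/2}$, with the same $\beta$ and with baseline value $\lambda\in[1/M,M]$. Regularity along this path requires
$$
E\{g(W)\exp(-\lambda e^{\beta W})\}=E(gS_{0,1}).
$$
The left side is an entire function of $\lambda$, so it is constant. It tends to zero as $\lambda\to\infty$, so it vanishes identically. Since $\beta\ne0$, uniqueness of Laplace transforms gives $g=0$, a contradiction. ∎
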